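\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{How Many Equations Between Exponentially Shifted Order Statistics Characterize the Logistic Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two standard logistic order statistics that are $r$ spacings apart become equal in law after suitable independent exponential shifts. We prove that, for every $r$, any two such equations with the same $r$ and the same sample size characterize the standard logistic law, up to location, among all distributions. It is even enough that the two sides of each equation have asymptotically equal left tails. A single equation characterizes the law if and only if $r\le 2$. This settles a question of Ahsanullah, Yanev and Onica, who treated $r\le 3$ using $r$ equations and regularity assumptions.
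\end{abstract}

\section{Discussion of Main Results}

Denote by
\[
L(x)=\frac{e^x}{1+e^x},\qquad x\in\R,
\]
the standard logistic cumulative distribution function (c.d.f.). In this paper a c.d.f. $F$ is called {\it logistic} if $F(x)=L(x-\mu)$ for some real $\mu$. The scale is thus fixed, and the further condition $F(0)=1/2$ singles out $L$.

Characterizations of $L$ by order statistics go back to George and Mudholkar \cite{GM81} and were developed by Lin and Hu \cite{LH08}. They rest on the fact that the laws of logistic order statistics are linked to each other by independent exponential shifts. We study the links of this kind between two order statistics of one sample.

Let $X_{1,n}\le\ldots\le X_{n,n}$ be the order statistics of $n$ independent copies of a real random variable $X$. No assumption is made on the c.d.f. $F$ of $X$. We write $F_j$ and $\phi_j$ for the c.d.f. and the characteristic function (ch.f.) of $X_{j,n}$. Let $E'_j$ and $E''_j$ be standard exponential variables, independent of each other and of the sample. Fix an integer $r$ with $1\le r\le n-1$, and for $1\le k\le n-r$ consider the equation
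\begin{equation}\label{main}
X_{k+r,n}-\sum_{j=k}^{k+r-1}\frac{E'_j}{j}\ \eqd\ X_{k,n}+\sum_{j=k}^{k+r-1}\frac{E''_j}{n-j}.
\end{equation}

Ahsanullah, Yanev and Onica \cite{AYO12} showed that $L$ satisfies (\ref{main}) for all $k$ and $r$. Their Theorem~1 is a converse for $r\in\{1,2,3\}$: if $F$ is absolutely continuous, $F(0)=1/2$, and there are $r$ distinct values of $k$ for which (\ref{main}) holds and $t^r\phi_k(t)$, $t^r\phi_{k+r}(t)$ are integrable, then $F=L$. They asked whether fewer equations suffice in the non-adjacent cases.

For $r=1$, Ahsanullah, Nevzorov and Yanev \cite{ANY10} weakened the regularity assumptions to continuity of $F$. They also treated order statistics two spacings apart with a single exponential shift on each side, which is a different equation from (\ref{main}). Hu and Lin \cite{HL18} obtained characterizations by one-sided shifts between order statistics of samples of different sizes, some of them free of smoothness conditions; their paper also surveys related work, such as \cite{BN13,ZN11}. We know of no result on (\ref{main}) with $r\ge2$ that goes beyond \cite{AYO12}.

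Our first theorem shows that two equations suffice for every $r$ and without any regularity. In fact, only their behavior in one tail is needed. Let $V_k$ and $W_k$ be the c.d.f.'s of the left-hand and right-hand sides of (\ref{main}), respectively. Both are continuous, and $V_k>0$ and $W_k<1$ everywhere.

\vspace{0.5cm}{\bf Theorem 1}\ {\it Let $F$ be an arbitrary c.d.f., let $r\ge1$, and let $1\le k_1<k_2\le n-r$. The following statements are equivalent.

(i) $F$ is logistic.

(ii) Equation (\ref{main}) holds for $k=k_1$ and $k=k_2$.

(iii) $W_k(x)/V_k(x)\to1$ as $x\to-\infty$, for $k=k_1$ and $k=k_2$.

(iv) $(1-V_k(x))/(1-W_k(x))\to1$ as $x\to\infty$, for $k=k_1$ and $k=k_2$.}

\vspace{0.5cm}The next two theorems decide when one equation is enough.

\vspace{0.5cm}{\bf Theorem 2}\ {\it Let $F$ be an arbitrary c.d.f., let $r\in\{1,2\}$, and fix $k$ with $1\le k\le n-r$. Then (\ref{main}) holds if and only if $F$ is logistic.}

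\vspace{0.3cm}{\bf Remark}\ The substance of Theorem 2 is the case $r=2$. For $r=1$ and continuous $F$, the statement is contained in Theorem~1 of \cite{ANY10}.

\vspace{0.5cm}{\bf Theorem 3}\ {\it Let $r\ge3$ and fix $k$ with $1\le k\le n-r$. Put $d=r-1$ if $r$ is odd and $d=r-2$ if $r$ is even. There are pairwise distinct c.d.f.'s $F^{[a]}$, indexed by $a$ in a neighborhood of the origin of $\R^d$, such that $F^{[0]}=L$ and every $F=F^{[a]}$ has the following properties:

(i) $F$ satisfies (\ref{main}) and $F(0)=1/2$;

(ii) $F$ is real analytic with positive density on $\R$, and $t^p\phi_j(t)$ is integrable for all integers $p\ge0$ and $1\le j\le n$.

\noindent In particular, $F^{[a]}$ is a non-logistic solution of (\ref{main}) for each $a\ne0$.}

\vspace{0.3cm}Taken together, the three theorems answer the question of \cite{AYO12} for all $n$ and $r$.

\vspace{0.5cm}{\bf Corollary}\ {\it Let $1\le r\le n-1$ and let $\mathcal K$ be a non-empty subset of $\{1,\ldots,n-r\}$. Then $L$ is the only c.d.f. with $F(0)=1/2$ that satisfies (\ref{main}) for all $k\in\mathcal K$ if and only if $r\le2$ or $\mathcal K$ has at least two elements.}

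\vspace{0.3cm}By Theorem 3(ii), the criterion is the same if the regularity assumptions of \cite{AYO12} are imposed.

Section 2 converts (\ref{main}) into a differential equation. In Section 3 we prove Theorem 1 by showing that each equation prescribes one moment of a positive random variable that does not depend on $k$. Sections 4 and 5 contain the proofs of Theorems 2 and 3, respectively.

\section{Preliminaries}

Whenever $k$ is fixed, we write $m=k+r$. For $1\le j\le n$ and $0\le u\le1$, put
\[
c_j=j\binom nj,\quad B_j(u)=c_j\int_0^ut^{j-1}(1-t)^{n-j}dt,\quad b_j(u)=\binom nju^j(1-u)^{n-j}.
\]
Then $B_j-B_{j+1}=b_j$ for $j<n$. For every c.d.f. $F$ we have (see David and Nagaraja \cite{DN03}, Chapter 2)
\begin{equation}\label{os}
F_j=B_j(F),\qquad X_{j,n}\eqd Q(U_{j,n}),
\end{equation}
where $Q(u)=\inf\{x:F(x)\ge u\}$ and $U_{j,n}$ has c.d.f. $B_j$.

We will use a familiar criterion (cf. \cite{LH08}). Suppose that $F$ is continuous and that
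\begin{equation}\label{ode}
F'=F(1-F)
\end{equation}
on the interval $\{x:0<F(x)<1\}$, with at most one exceptional point. Then $F$ is logistic. Indeed, $\log\big(F(x)/(1-F(x))\big)-x$ is constant on this interval, and continuity of $F$ then excludes a finite endpoint.

Let $D=d/dx$. For $r\le3$, the equation in the following lemma was derived in \cite{AYO12} under integrability conditions. These are not needed if derivatives are taken in the sense of generalized functions.

\vspace{0.5cm}{\bf Lemma 1}\ {\it For an arbitrary c.d.f. $F$, equation (\ref{main}) holds if and only if
\begin{equation}\label{de}
\prod_{j=k}^{m-1}\left(1+\frac D{n-j}\right)F_m=\prod_{j=k}^{m-1}\left(1-\frac Dj\right)F_k
\end{equation}
in the sense of generalized functions.}

{\bf Proof}. In terms of ch.f.'s, (\ref{main}) reads
\[
\phi_m(t)\prod_{j=k}^{m-1}\left(1-\frac{it}{n-j}\right)=\phi_k(t)\prod_{j=k}^{m-1}\left(1+\frac{it}j\right).
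\]
The two sides are the Fourier transforms of the derivatives of the two sides of (\ref{de}), which are tempered generalized functions. Hence (\ref{main}) holds if and only if the two sides of (\ref{de}) differ by a constant. Apply the difference to a compactly supported test function of integral one, and translate this function toward $-\infty$. Since $F_k$ and $F_m$ tend to zero there, the constant is zero.

\vspace{0.3cm}For a smooth $F$ with $0<F<1$, set
\begin{equation}\label{v}
v=\frac{F'}{F(1-F)}-1,\qquad D_j=D+(j-nF)(1+v),
\end{equation}
where the second term of $D_j$ acts by multiplication. The function $1+v$ is the function $w$ of \cite{AYO12}. The next lemma extends the computations made there to all $r$.

\vspace{0.5cm}{\bf Lemma 2}\ {\it Let $F$ be an infinitely differentiable c.d.f. with $0<F<1$. Then (\ref{main}) holds if and only if
\begin{equation}\label{ve}
\sum_{j=k}^{m-1}F^{j-k}(1-F)^{m-1-j}\prod_{i=k}^{j-1}(n-i+D_j)\prod_{i=j+1}^{m-1}(i-D_j)\,v=0,
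\end{equation}
where an empty product is the identity.}

{\bf Proof}. By (\ref{os}), for $1\le j<n$,
\[
F'_j=j\,b_j(F)(1-F)(1+v),\qquad F'_{j+1}=(n-j)\,b_j(F)F(1+v).
\]
Since $F_j-F_{j+1}=b_j(F)$, it follows that
\begin{equation}\label{step}
\left(1+\frac D{n-j}\right)F_{j+1}-\left(1-\frac Dj\right)F_j=b_j(F)\,v.
\end{equation}
For $k\le j\le m$, let
\[
Y_j=\prod_{i=k}^{j-1}\left(1+\frac D{n-i}\right)\prod_{i=j}^{m-1}\left(1-\frac Di\right)F_j,
\]
so that (\ref{de}) says $Y_m=Y_k$. For smooth $g$ we have $D[b_j(F)g]=b_j(F)D_jg$. Together with (\ref{step}), this gives
\begin{align*}
Y_{j+1}-Y_j&=b_j(F)\prod_{i=k}^{j-1}\left(1+\frac{D_j}{n-i}\right)\prod_{i=j+1}^{m-1}\left(1-\frac{D_j}i\right)v\\
&=\frac{n!\,F^j(1-F)^{n-j}}{(n-k)!\,(m-1)!}\prod_{i=k}^{j-1}(n-i+D_j)\prod_{i=j+1}^{m-1}(i-D_j)\,v.
\end{align*}
Summing over $k\le j\le m-1$ and dividing by $F^k(1-F)^{n-m+1}$ proves the lemma.

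\vspace{0.3cm}For logistic $F$ we have $v=0$. Thus Lemma 2 includes the fact, proved in Lemma~1(i) of \cite{AYO12}, that logistic c.d.f.'s satisfy (\ref{main}) for all $k$ and $r$.

\section{Two Equations: Arbitrary $r$}

Introduce the positive function
\[
q(u)=\frac u{1-u}\,e^{-Q(u)},\qquad 0<u<1.
\]
It is constant almost everywhere if and only if $F$ is logistic. The point of the next lemma is that neither $\lambda$ nor $q(U_{r,n})$ depends on $k$.

\vspace{0.5cm}{\bf Lemma 3}\ {\it Let $F$ be an arbitrary c.d.f. and let $1\le k\le n-r$. Suppose that $W_k(x)/V_k(x)\to1$ as $x\to-\infty$. Then $\lambda=\lim_{x\to-\infty}e^{-x}F(x)$ exists, $0<\lambda<\infty$, and}
\begin{equation}\label{mom}
\E\,q(U_{r,n})^k=\lambda^k.
\end{equation}

The proof first establishes exponential decay and then applies a Tauberian argument. This order of steps is known from the study of travelling waves; see Diekmann and Kaper \cite{DK78} and Carr and Chmaj \cite{CC04}. Step~3 is the usual proof of the monotone density theorem (Bingham et al. \cite{BGT87}, Section 1.7). No result of these works is needed below.

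\vspace{0.3cm}{\bf Proof}. Write $V=V_k$, $W=W_k$, and
\[
S=\sum_{j=k}^{m-1}\frac{E'_j}j,\qquad T=\sum_{j=k}^{m-1}\frac{E''_j}{n-j}.
\]

{\it Step 1: the left tail of $V$.} Since $\E e^{-sS}=\prod_{j=k}^{m-1}j/(j+s)$ for $s\ge0$, the variable $e^{-S}$ has the beta density $k\binom{m-1}ku^{k-1}(1-u)^{r-1}$ on $(0,1)$. Hence, for all real $t$,
\[
\gamma(t):=e^{kt}\,\PP(S\ge t)=\binom{m-1}k\int_0^{\min(1,e^t)}ks^{k-1}(1-se^{-t})^{r-1}ds.
\]
The function $\gamma$ is non-decreasing and tends to $\binom{m-1}k$ as $t\to\infty$. Conditioning on $X_{m,n}$ gives
\[
e^{-kx}V(x)=\E\left[e^{-kX_{m,n}}\gamma(X_{m,n}-x)\right].
\]
Therefore $V(x+1)\le e^kV(x)$ and, by monotone convergence,
\begin{equation}\label{Vlim}
\lim_{x\to-\infty}e^{-kx}V(x)=\binom{m-1}k\E e^{-kX_{m,n}}\in(0,\infty].
\end{equation}

{\it Step 2: the limit is finite.} For all sufficiently negative $x$, the hypothesis yields
\[
\PP(T\le1)F_k(x)\le W(x+1)\le2V(x+1)\le2e^kV(x).
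\]
Also $F^k\le F_k$ and $F_m\le\binom nmF^m$. So there is a constant $C$ such that
\begin{equation}\label{power}
F_m(x)\le C\,V(x)^{m/k}\qquad\mbox{for all sufficiently negative }x.
\end{equation}
Choose $p$ with $k^2/m<p<k$ and put $M=\E e^{pS}$, so that $1<M<\infty$. Since $m>k$ and $V(-\infty)=0$, (\ref{power}) provides $x_0$ such that $F_m\le V/(2M)$ on $(-\infty,x_0]$. Consequently, for all real $x$,
\[
F_m(x)\le\frac{V(x)}{2M}+e^{p(x-x_0)}.
\]
As $V(x)=\E F_m(x+S)$, we obtain
\[
V(x)\le\frac1{2M}\,\E V(x+S)+Me^{p(x-x_0)},\qquad x\in\R.
\]
Starting from $V\le1$, induction on $N$ gives
\[
V(x)\le(2M)^{-N}+2Me^{p(x-x_0)},\qquad x\in\R,\quad N\ge0.
\]
Letting $N\to\infty$ and using (\ref{power}) again, we find $F_m(x)=O(e^{pmx/k})$ as $x\to-\infty$. Because $pm/k>k$,
\[
\E e^{-kX_{m,n}}=k\int_{-\infty}^\infty e^{-kx}F_m(x)\,dx<\infty.
\]
By the hypothesis, $e^{-kx}W(x)$ has the same finite positive limit (\ref{Vlim}).

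{\it Step 3: removing the shifts.} Let $G$ be any c.d.f., and let $H$ be its convolution with the exponential law of rate $\alpha>0$. We claim that, as $x\to-\infty$,
\begin{equation}\label{taub}
e^{-kx}H(x)\to A\in(0,\infty)\quad\mbox{implies}\quad e^{-kx}G(x)\to\frac{\alpha+k}\alpha\,A.
\end{equation}
Indeed, $e^{\alpha x}H(x)=\int_{-\infty}^x\alpha e^{\alpha t}G(t)\,dt$. Since $G$ is non-decreasing, for $h>0$ we get
\[
\frac{H(x)-e^{-\alpha h}H(x-h)}{1-e^{-\alpha h}}\le G(x)\le\frac{e^{\alpha h}H(x+h)-H(x)}{e^{\alpha h}-1}.
\]
Multiply by $e^{-kx}$, let $x\to-\infty$, and then let $h\to0$. This proves (\ref{taub}).

Applying (\ref{taub}) once for each of the $r$ summands of $T$, we obtain
\[
\lim_{x\to-\infty}e^{-kx}F_k(x)=\left(\prod_{j=k}^{m-1}\frac{n-j+k}{n-j}\right)\binom{m-1}k\E e^{-kX_{m,n}}.
\]
The product equals $n!\,(n-m)!/\big((n-r)!\,(n-k)!\big)$, and $B_k(u)\sim\binom nku^k$ as $u\to0$. Hence $\lambda$ exists in $(0,\infty)$, and
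\[
\lambda^k=\frac{(m-1)!\,(n-m)!}{(r-1)!\,(n-r)!}\,\E e^{-kX_{m,n}}=\frac{c_r}{c_m}\,\E e^{-kX_{m,n}}.
\]
Finally, by (\ref{os}) and $m=k+r$,
\[
\lambda^k=c_r\int_0^1e^{-kQ(u)}u^{m-1}(1-u)^{n-m}du=c_r\int_0^1q(u)^k\,u^{r-1}(1-u)^{n-r}du,
\]
which is (\ref{mom}).

\vspace{0.5cm}\paragraph{Proof of Theorem 1.}
We saw in Section 2 that (i) implies (ii), and (ii) trivially implies (iii) and (iv).

Assume (iii), and put $\xi=\big(q(U_{r,n})/\lambda\big)^{k_1}$. Lemma 3, applied to $k_1$ and to $k_2$, gives
\[
\E\,\xi=1,\qquad \E\,\xi^{k_2/k_1}=1.
\]
Thus equality holds in Jensen's inequality for the strictly convex function $t^{k_2/k_1}$, so $\xi=1$ almost surely. As $U_{r,n}$ has a positive density on $(0,1)$, we conclude that $q=\lambda$ almost everywhere. This proves (i).

Assume (iv). Let $X^*=-X$ and $k^*=n+1-r-k$, so that $1\le k^*\le n-r$. We have $X^*_{k^*,n}=-X_{k+r,n}$ and $X^*_{k^*+r,n}=-X_{k,n}$. The map $j\mapsto n-j$ takes $\{k,\ldots,k+r-1\}$ onto $\{k^*,\ldots,k^*+r-1\}$. Therefore the two sides of (\ref{main}), written for $X^*$ and $k^*$, have the c.d.f.'s
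\[
V^*_{k^*}(x)=1-W_k(-x),\qquad W^*_{k^*}(x)=1-V_k(-x).
\]
So $X^*$ satisfies (iii) with the indices $k_2^*<k_1^*$. Hence $X^*$ is logistic, and so is $X$. The proof is complete.

\section{One Equation: $r=1$ and $r=2$}

It remains to prove, for Theorem 2, that (\ref{main}) forces $F$ to be logistic. We will use the following observation. If a locally bounded right-continuous function has a locally bounded generalized derivative, then it agrees almost everywhere, and hence everywhere, with an indefinite integral of that derivative.

\vspace{0.5cm}\paragraph{Proof of Theorem 2 when $r=1$.}
Equation (\ref{de}) is $D[\Lambda(F)]=b_k(F)$, where
\[
\Lambda=\frac{B_{k+1}}{n-k}+\frac{B_k}k,\qquad\Lambda'(u)=\frac{b_k(u)}{u(1-u)}>0\quad(0<u<1).
\]
Thus $\Lambda(F)$ is continuous, and therefore so is $F$. It follows that $\Lambda(F)$ is continuously differentiable. The inverse function theorem now gives (\ref{ode}) wherever $0<F<1$, so $F$ is logistic.

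\vspace{0.5cm}\paragraph{Proof of Theorem 2 when $r=2$.}
Equation (\ref{de}) takes the form
\begin{equation}\label{two}
D^2[\Phi(F)]+D[\Psi(F)]=\Theta(F),
\end{equation}
where $\Theta=B_k-B_{k+2}=b_k+b_{k+1}$ and
\[
\Phi=\frac{B_{k+2}}{(n-k)(n-k-1)}-\frac{B_k}{k(k+1)},\qquad
\Psi=\sum_{j=k}^{k+1}\left(\frac{B_{k+2}}{n-j}+\frac{B_k}j\right).
\]
Here $\Theta>0$ on $(0,1)$ and $\Psi$ is strictly increasing on $[0,1]$. Moreover,
\[
\Phi'(u)=\frac{n!}{(n-k)!\,(k+1)!}\,u^{k-1}(1-u)^{n-k-2}(2u-1),
\]
so $\Phi$ strictly decreases on $[0,1/2]$ and strictly increases on $[1/2,1]$.

By (\ref{two}), there is a Lipschitz function $H$ with $DH=\Theta(F)$ such that
\[
D[\Phi(F)]=g:=H-\Psi(F).
\]
Thus $\Phi(F)$ is an indefinite integral of $g$, and in particular it is continuous.

We first show that $F$ has no atoms. Suppose that $F(x_0-)<F(x_0)$. Continuity of $\Phi(F)$ forces $F(x_0-)<1/2<F(x_0)$. Then $\Phi(F)$ is non-increasing to the left of $x_0$ and non-decreasing to the right, whence $g(x_0-)\le0\le g(x_0+)$. This contradicts
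\[
g(x_0+)-g(x_0-)=\Psi(F(x_0-))-\Psi(F(x_0))<0.
\]
So $F$ is continuous, and $H$ and $\Phi(F)$ are continuously differentiable.

Since $\Theta(1/2)>0$, (\ref{two}) shows that $F$ cannot equal $1/2$ on an interval. Let $\mu$ be the unique point with $F(\mu)=1/2$. The function $\Phi(F)$ attains its minimum at $\mu$, so $g(\mu)=0$. The sets
\[
J_-=\{x:0<F(x)<1/2\},\qquad J_+=\{x:1/2<F(x)<1\}
\]
are open intervals with the common endpoint $\mu$. On each of them $\Phi'(F)\ne0$, so $F$ is continuously differentiable there.

Put $K(u)=\Phi'(u)u(1-u)+\Psi(u)$. Because $L$ satisfies (\ref{two}) and $L'=L(1-L)$, we have
\[
K'(u)\,u(1-u)=\Theta(u),\qquad0<u<1.
\]
In particular, $K'>0$ on $(0,1)$. Consider the continuous function
\[
Z=H-K(F)=g-\Phi'(F)F(1-F),
\]
which vanishes at $\mu$. On $J_-\cup J_+$, with $\Delta=F'-F(1-F)$, we have
\[
Z=\Phi'(F)\Delta,\qquad Z'=\Theta(F)-K'(F)F'=-K'(F)\Delta,
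\]
and hence
\[
(Z^2)'=-2K'(F)\,\Phi'(F)\,\Delta^2.
\]
Thus $Z^2$ is non-decreasing on $J_-$ and non-increasing on $J_+$. It follows that $Z^2\le Z(\mu)^2=0$ on both intervals, so $\Delta=0$ there. This is (\ref{ode}) with $\mu$ as the only possible exception, and $F$ is logistic.

\section{One Equation: $r\ge3$}

We construct solutions of (\ref{ve}) for which $v$ is small but not zero. Expand (\ref{ve}), replacing each occurrence of $F'$ by $F(1-F)(1+v)$. Every summand contains $r-1$ first-order operators, whose coefficients are differentiated at most $r-2$ times. The result is
\begin{equation}\label{poly}
\sigma(F)\,v^{(r-1)}+R\big(F,v,v',\ldots,v^{(r-2)}\big)=0,
\end{equation}
where
\[
\sigma(u)=\sum_{l=0}^{r-1}u^l(u-1)^{r-1-l}=u^r-(u-1)^r,
\]
and $R(u,\bv)$ is a real polynomial in $u$ and $\bv=(v_0,\ldots,v_{r-2})$ with $R(u,\bz)=0$.

The part of (\ref{poly}) that is linear in $v$ and its derivatives is obtained from (\ref{ve}) by replacing $D_j$ with $D+j-nF$ and $F'$ with $F(1-F)$. When its coefficients are evaluated at $F=0$, only the term $j=k$ survives. At $F=1$, only the term $j=m-1$ survives. The linear part then becomes
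\begin{equation}\label{lin}
\prod_{l=1}^{r-1}(l-D)\,v\quad\mbox{at }F=0,\qquad\prod_{l=1}^{r-1}(l+D)\,v\quad\mbox{at }F=1.
\end{equation}

On the set $\{(u,\bv)\in\R^r:\sigma(u)\ne0\}$, equations (\ref{v}) and (\ref{poly}), with $u=F$ and $v_i=v^{(i)}$, form the analytic autonomous system
\begin{equation}\label{sys}
\begin{aligned}
u'&=u(1-u)(1+v_0),\\
v_i'&=v_{i+1}\qquad(0\le i\le r-3),\\
v_{r-2}'&=-R(u,\bv)/\sigma(u).
\end{aligned}
\end{equation}
Below, $|\cdot|$ denotes the maximum norm.

\vspace{0.5cm}{\bf Lemma 4}\ {\it Let $0<u_+<1$ and suppose that $\sigma$ has no zero in $[u_+,1]$. For all sufficiently small $\bv^0$, the solution of (\ref{sys}) starting at $(u_+,\bv^0)$ exists for all later $x$, satisfies $0<u<1$ and $|\bv|<1/2$, and tends to $(1,\bz)$ as $x\to\infty$. If $0<u_-<1$ and $\sigma$ has no zero in $[0,u_-]$, the same holds for the solution starting at $(u_-,\bv^0)$ and all earlier $x$, with the limit $(0,\bz)$ as $x\to-\infty$.}

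{\bf Proof}. The points $(0,\bz)$ and $(1,\bz)$ are equilibria of (\ref{sys}). At each of them the Jacobian matrix is block diagonal with respect to $u$ and $\bv$. By (\ref{lin}), its eigenvalues are $1,1,2,\ldots,r-1$ at $(0,\bz)$, and the negatives of these numbers at $(1,\bz)$.

An equilibrium whose eigenvalues all have negative real parts is asymptotically stable (Coddington and Levinson \cite{CL55}, Chapter 13). So $(1,\bz)$ has an open neighborhood $\mathcal U$ such that every solution starting in $\mathcal U$ exists for all later $x$, satisfies $|\bv|<1/2$, and tends to $(1,\bz)$. The solution starting at $(u_+,\bz)$ is a translate of $(L,\bz)$ and enters $\mathcal U$ in finite time. By continuous dependence on initial values, solutions starting close enough to it also enter $\mathcal U$, with $|\bv|<1/2$ on the way. The hyperplanes $u=0$ and $u=1$ are invariant, so $0<u<1$. The second statement follows in the same way after reversing the direction of $x$.

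\vspace{0.3cm}If $r$ is odd, then $\sigma(u)=u^r+(1-u)^r>0$ on $[0,1]$. If $r$ is even, then $\sigma(u)=u^r-(1-u)^r$ has exactly one zero in $[0,1]$, namely $u=1/2$, and $\sigma'(1/2)=r2^{2-r}$. To pass through this zero, we take $\tau=u-1/2$ as the independent variable. Then (\ref{sys}) becomes
\begin{equation}\label{BB}
\begin{aligned}
\frac{dv_i}{d\tau}&=\frac{v_{i+1}}{u(1-u)(1+v_0)}\qquad(0\le i\le r-3),\\
\tau\,\frac{dv_{r-2}}{d\tau}&=-\frac\tau{\sigma(u)}\cdot\frac{R(u,\bv)}{u(1-u)(1+v_0)}.
\end{aligned}
\end{equation}
The right-hand sides are holomorphic near $(\tau,\bv)=(0,\bz)$. This is a singular point of the classical Briot--Bouquet type, and we treat it by a standard contraction argument.

\vspace{0.5cm}{\bf Lemma 5}\ {\it Let $r\ge4$ be even. There are $\delta\in(0,1/2)$ and $C_0>0$ such that, for all sufficiently small $a=(a_0,\ldots,a_{r-3})\in\R^{r-2}$, system (\ref{BB}) has a solution that is holomorphic in $|\tau|<\delta$, is real for real $\tau$, and satisfies $|\bv(\tau)|\le C_0|a|$ and $v_i(0)=a_i$ for $0\le i\le r-3$.}

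{\bf Proof}. We first compute $\partial R/\partial v_{r-2}$ at $(1/2,\bz)$. In a product of $r-1$ operators of the form $D+\beta_i(x)$, the coefficient of $D^{r-2}$ is $\sum\beta_i$. In the linear part of the summand of (\ref{ve}) with $j=k+l$, after the sign $(-1)^{r-1-l}$ is taken out, this sum is
\[
\sum_{i=k}^{j-1}(n-i+j-nu)+\sum_{i=j+1}^{m-1}(j-i-nu)=l(n+r)-\binom r2-(r-1)nu.
\]
It must be multiplied by $u^l(u-1)^{r-1-l}$ and summed over $l$. At $u=1/2$ the terms free of $l$ contribute nothing, since $\sigma(1/2)=0$. Hence
\[
\frac{\partial R}{\partial v_{r-2}}(1/2,\bz)=2^{1-r}(n+r)\sum_{l=0}^{r-1}(-1)^{r-1-l}\,l=2^{-r}r(n+r).
\]
Therefore the derivative of the last right-hand side of (\ref{BB}) with respect to $v_{r-2}$ equals $-(n+r)$ at the origin.

Write $\by=(v_0,\ldots,v_{r-3})$ and $z=v_{r-2}$. System (\ref{BB}) has the form
\[
\frac{d\by}{d\tau}=f(\tau,\by,z),\qquad\tau\frac{dz}{d\tau}+(n+r)z=h(\tau,\by,z).
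\]
Here $f$ and $h$ are holomorphic near the origin, are real for real arguments, and vanish when $(\by,z)=(\bz,0)$. In addition, $\partial h/\partial z=0$ at the origin. So there are $\eta\in(0,1/2)$ and $C\ge1$ such that, on the closed polydisc of radius $\eta$,
\begin{align*}
|f(\tau,\by,z)-f(\tau,\tilde\by,\tilde z)|&\le C|\by-\tilde\by|+C|z-\tilde z|,\\
|h(\tau,\by,z)-h(\tau,\tilde\by,\tilde z)|&\le C|\by-\tilde\by|+\tfrac14|z-\tilde z|.
\end{align*}
Put $\delta=\min\{\eta,1/(16C^2)\}$. Consider the real Banach space of functions $(\by,z)$ that are continuous on $|\tau|\le\delta$, holomorphic in the interior and real for real $\tau$, with the norm
\[
\|(\by,z)\|=4C\sup|\by|+\sup|z|.
\]
On its closed ball of radius $\eta$, define $\Gamma_a(\by,z)=(\hat\by,\hat z)$ by
\begin{align*}
\hat\by(\tau)&=a+\tau\int_0^1f\big(s\tau,\by(s\tau),z(s\tau)\big)\,ds,\\
\hat z(\tau)&=\int_0^1s^{n+r-1}h\big(s\tau,\by(s\tau),z(s\tau)\big)\,ds.
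\end{align*}
The Lipschitz constant of $\Gamma_a$ is at most $4C^2\delta+1/4\le1/2$, and $\|\Gamma_a(\bz,0)\|=4C|a|$. If $8C|a|\le\eta$, then $\Gamma_a$ maps the ball into itself and has a fixed point of norm at most $8C|a|$. The fixed point satisfies $\by(0)=a$, $d\by/d\tau=f$ and $d(\tau^{n+r}z)/d\tau=\tau^{n+r-1}h$. It is the required solution, with $C_0=8C$.

\vspace{0.5cm}\paragraph{Proof of Theorem 3.}
Let $a=(a_0,\ldots,a_{d-1})\in\R^d$ be small.

If $r$ is odd, take the solution of (\ref{sys}) with $u(0)=1/2$ and $\bv(0)=a$, and apply Lemma 4 with $u_-=u_+=1/2$.

If $r$ is even, let $\bv(\tau)$ be given by Lemma 5, with $C_0|a|<1/2$. Define $u(x)$ near $x=0$ by
\[
u'=u(1-u)\big(1+v_0(u-1/2)\big),\qquad u(0)=1/2.
\]
This function is analytic and strictly increasing, and it reaches the values $u_\pm=1/2\pm\delta/2$ at finite values of $x$. The pair $\big(u(x),\bv(u(x)-1/2)\big)$ is analytic, also at $x=0$, and solves (\ref{sys}) for $x\ne0$. The numbers $u_\pm$ do not depend on $a$, and $|\bv(\pm\delta/2)|\le C_0|a|$. So for small $a$, Lemma 4 continues the pair to the whole real line.

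In both cases put $F=F^{[a]}=u$. This is a real analytic function on $\R$ with
\[
0<F<1,\qquad F'=F(1-F)(1+v_0),\qquad|v_0|<1/2,
\]
and with the limits $0$ and $1$ at $-\infty$ and $\infty$. It is therefore a c.d.f. with positive density, and $F(0)=1/2$. The function $v$ in (\ref{v}) equals $v_0$. It satisfies (\ref{poly}) for $x\ne0$, and by continuity at $x=0$ as well. By Lemma 2, $F$ satisfies (\ref{main}). Since $v$ is determined by $F$ and $v^{(i)}(0)=a_i$ for $0\le i\le d-1$, different values of $a$ give different c.d.f.'s. The value $a=0$ gives $v=0$, that is, $F=L$.

It remains to verify the integrability in (ii). The derivative of $\log(F/(1-F))$ exceeds $1/2$, so $F(x)(1-F(x))\le e^{-|x|/2}$. For large $|x|$, each derivative of $v$ is, by (\ref{sys}), a polynomial in $(u,\bv)$ divided by a power of $\sigma(u)$. As $\sigma(0)\sigma(1)\ne0$, each derivative of $v$ is bounded on $\R$. Every derivative of $F$ of positive order is $F(1-F)$ times a polynomial in $F,v,v',\ldots$, and so it decays exponentially. Hence the densities $B_j'(F)F'$ are Schwartz functions, and so are their Fourier transforms $\phi_j$. This completes the proof.

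\section{Concluding Remarks}

The number of equations (\ref{main}) needed to characterize the logistic law is one for $r\le2$. For $r\ge3$ it is two, provided $n\ge r+2$, and any two will do. If $r\ge3$ and $n=r+1$, then the only available equation, which links the sample minimum and maximum, does not characterize the law.

Two questions are not addressed here. Theorem 3 produces solutions of a single equation close to $L$, and it would be interesting to describe all solutions for $r\ge3$. One may also combine two equations with different spacings $r_1,r_2\ge3$. Lemma 3 then gives moments of two different random variables, $q(U_{r_1,n})$ and $q(U_{r_2,n})$, and we do not know whether every such pair characterizes the logistic law.

\end{document}
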